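# Repeated Mixed Integer Rounding on Edge Capacity Sets: A Threshold at One Quarter of a Batch

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the edge capacity sets of Brockmüller, Günlük and Wolsey, in which unsplittable integer demands share an edge whose capacity is bought in single units and in batches of $m$ units. Their valid inequalities come from at most two rounds of mixed integer rounding (MIR). We determine what further rounds achieve in the worst case, when each round adds all MIR inequalities and the distance to the convex hull is measured in batches. Whatever the number and sizes of the demands, $\mathrm{poly}(1/\varepsilon)$ rounds reduce this distance to $1/4+\varepsilon$, and $\mathrm{poly}(1/\varepsilon)\log\log m$ rounds reduce it to $\varepsilon$. The constant and the dependence on $m$ are both best possible: for fixed $\varepsilon$ and all large $m$, some instance still has distance at least $1/4-\varepsilon$ after $\frac13\log\log m$ rounds.

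## 1 Introduction

The sets considered here describe one edge of a capacitated network. Each demand uses the edge entirely or not at all, and the resulting load must be covered by single units of capacity and by batches of $m$ units. Such sets arise when private lines are leased from a carrier.

Brockmüller, Günlük and Wolsey [5] introduced two of these sets, $Y$ and $X$. Their main results, Propositions 1 and 2 of [5], give valid inequalities obtained from one MIR step, followed in the case of $X$ by one disjunction. They do not bound the distance that remains to the convex hull.

For splittable demands, one round of MIR describes the single arc hull, as shown by Magnanti, Mirchandani and Vachani [14]. For unsplittable demands, further families were found by Atamtürk and Rajan [1], by van Hoesel et al. [16] and, with multiple-choice capacities, by Greening, Dey and Erera [11]. Chen et al. [6] give an exact separation algorithm.

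Bounds on the number of rounds are known in other settings. Bhardwaj and Narayanan [4] bound the split rank of a pure integer program by a polynomial in its encoding length, which here grows with the number of demands and with $\log m$. Approximation bounds for Chvátal–Gomory rounds that do not depend on the dimension are given by Benchetrit et al. [3] for 0-1 sets of bounded notch, and by Eisenbrand et al. [9] for packing inequalities supported on large items. We know of no earlier bound of this kind for edge capacity sets.

We show that the worst case has a threshold. Any fixed error above a quarter of a batch is reached in a constant number of rounds. Any fixed positive error below a quarter takes $\Theta(\log\log m)$ rounds. Neither bound involves the number of demands.

Several ingredients are borrowed. The shortening of coefficients by Diophantine approximation is in the spirit of Frank and Tardos [10], and it uses a theorem of Håstad [12]. The potential argument resembles correlation rounding [2]. Keeping the lightest items of each profit class is familiar from knapsack approximation schemes [13]. The induction in the lower bound follows the pattern of Chvátal, Cook and Hartmann [7].

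Section 2 states the theorem and puts the edge sets in a common form. Section 3 derives two general inequalities by repeated rounding. Section 4 applies them to obtain the upper bounds, and Section 5 constructs the instances for the lower bound.

## 2 A Formulation

### 2.1 Edge Sets

Throughout, $m\ge4$ is an integer and $d_q\in\mathbb Z_+$ for $q\in Q$. As in the network model of [5], we take $\kappa\le m-1$. The edge sets are

$$Y=\Big\{(\omega,x,y)\in\{0,1\}^Q\times\mathbb Z_+\times\mathbb Z_+:\ \sum_{q\in Q}d_q\omega_q\le x+my\Big\},$$

$$X=\Big\{(\omega,x,y,z)\in Y\times\{0,1\}^\kappa:\ x=\sum_{k=1}^\kappa kz_k,\ \sum_{k=1}^\kappa z_k\le1\Big\}.$$

Logarithms are to base 2, and $\langle a\rangle$ is the distance from $a$ to the nearest integer. A *form* is an affine function with integer coefficients and integer constant. For a rational polyhedron $R$, let $R^0=R$ and

$$R^{t+1}=\bigcap_{\text{forms }\ell}\operatorname{conv}\{\zeta\in R^t:\ \ell(\zeta)\le0\text{ or }\ell(\zeta)\ge1\}.$$

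This is the result of adding all MIR inequalities to $R^t$ [15], and it is again a rational polyhedron [8]. The operation is monotone and commutes with unimodular changes of variables. It is immediate from the definition that $R^t\cap S=S^t$ for every face $S$ of $R$.

Let $Z$ be $X$ or $Y$, and let $P$ be its linear relaxation. The *gap* $\Delta_t$ is the least $\Delta\ge0$ such that every point of $P^t$ lies in $\operatorname{conv}(Z)$ once $y$ is increased by $\Delta$.

**Theorem.** *There is a polynomial $\Pi$ such that the following hold for both $X$ and $Y$, and for every $\varepsilon\in(0,1)$.*

*(a) Every instance has $\Delta_t\le\frac14+\varepsilon$ for $t\ge\Pi(1/\varepsilon)$.*

*(b) Every instance has $\Delta_t\le\varepsilon$ for $t\ge\Pi(1/\varepsilon)\log\log m$.*

*(c) For every $m\ge m_0(\varepsilon)$, there is an instance with two distinct demand sizes that has $\Delta_t\ge\frac14-\varepsilon$ for all $t\le\frac13\log\log m$.*

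**Corollary.** *The supremum of $\Delta_t$ over all $m$ and all instances tends to $1/4$ as $t\to\infty$. For fixed $\varepsilon\in(0,1/4)$, the worst-case number of rounds needed to reach $\Delta_t\le\varepsilon$ is $\Theta(\log\log m)$.*

### 2.2 An Equivalent Formulation

In a valid inequality $f\ge v$ for $Z$, the coefficient of $y$ is nonnegative. If it is zero, the inequality holds on $P$, because $P$ and $\operatorname{conv}(Z)$ have the same projection along $y$. To prove $\Delta_t\le\Delta$, it therefore suffices to show that $\min_{P^t}f\ge v-\Delta$ whenever $y$ has coefficient 1 in $f$ and $v=\min_Zf$ is finite.

We first drop the bound $y\ge0$. For $X$ this adds no integer points, as $\kappa<m$. For $Y$, let $g\ge0$ be the coefficient of $x$ in $f$. If $g\le1/m$, then $f$ has a minimizer over $P$ with $y=0$, $x=\sum d_q\omega_q$ and $\omega$ integral, and there is nothing to prove. If $g>1/m$, an integer point with $y<0$ is improved by passing to $(x-m,y+1)$, so $v$ is unchanged.

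Now rename the variables other than $y$ as $\xi_j$. For $X$, eliminate $x$ and let $G$ index $z_1,\dots,z_\kappa$ and $z_0=1-\sum z_k$. For $Y$, let $G$ index one dummy variable equal to 1. Let $B$ index the variables $\omega_q$.

Divide the capacity constraint by $m$, call its slack $s$, and write $f=s+\pi\cdot\xi$ up to a constant. Complement the variables in $B$ with $\pi_j<0$. Using $\sum_G\xi_j=1$, absorb the constant term of $s$ and arrange that $\min_G\pi_j=0$. Discard the constant in $f$, and reduce the coefficients of $s$ modulo 1 by a unimodular change of $y$. We obtain

$$P=\Big\{(\xi,y):\ s=y-a\cdot\xi\ge0,\ \ \xi\ge0,\ \ \xi_j\le1\ (j\in B),\ \ \sum_{j\in G}\xi_j=1\Big\},\qquad f=s+\pi\cdot\xi. \tag{1}$$

Here $0\le a_j<1$, $ma_j\in\mathbb Z$, $\pi\ge0$, and $\pi_{j_0}=0$ for some $j_0\in G$. At most one variable, the *unbounded variable*, lies outside $B\cup G$.

Setting $\xi_{j_0}=1$ and all other $\xi_j=0$ shows that $v<1$. Replacing $\pi_j$ by $\min\{\pi_j,1\}$ thus leaves $v$ unchanged and can only lower $f$. So we also assume that $\pi_j\le1$.

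## 3 Valid Inequalities

In this section $R$ is any rational polyhedron and $h$ is an affine function. We use the MIR step in the following version, where $\ell$ is a form and $1\le\lambda'\le\lambda$:

$$h\ge0\ \text{ and }\ h+\lambda\ell\ge1\ \text{ on }R\quad\Longrightarrow\quad h+\lambda'\ell\ge1\ \text{ on }R^1. \tag{2}$$

To check it, consider $\ell\le0$ and $\ell\ge1$ separately. In particular, one round brings any nonnegative coefficient of $\ell$ into $[0,1]$.

**Proposition 1.** *Let $F=(F_1,\dots,F_k)$ be forms. Suppose that $h\ge\|F\|_1$ and $h+c\cdot F\ge1$ on $R$, where $\|c\|_\infty\le m$. Then $Ah\ge1$ on $R^r$, with $A=O(k^3)$ and $r=O(k^3\log\log m)$.*

**Proof.** Put $\tau^*=\lceil\log m\rceil$ and $c_\tau=2^{\tau-\tau^*}c$. We maintain an inequality $Ah+c_\tau\cdot F\ge1$ while the integer $\tau$ decreases from $\tau^*$ to 0. Since $\|c_0\|_\infty\le1$, this ends with $(A+1)h\ge1$.

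Call a positive integer $L$ *available* at $\tau$ if
$$\|c_\tau-\lambda b\|_\infty\le2^{1-L}\quad\text{for some }\lambda\ge2^L\text{ and }b\in\mathbb Z^k.$$
In that case we replace $c_\tau$ by $\lambda b$, use (2) to replace $\lambda$ by $2^{-L}\lambda$, and replace $2^{-L}\lambda b$ by $c_{\tau-L}$. Because $h\ge\|F\|_1$, this lowers $\tau$ by $L$ in one round and raises $A$ by at most $2^{2-L}$. The value $L=1$ is always available, with $\lambda=2$.

Suppose that $L$ is not available at $\tau$. Let $w=\frac34 2^{-L}c_\tau$ and
$$S=\{\theta c_\tau+e:\ |\theta|\le2^{-L}/4,\ \|e\|_\infty\le4^{-L}\}.$$
Then $w+S$ contains no integer point. Indeed, such a point is $b=\theta'c_\tau+e$ with $2^{-L-1}\le\theta'\le2^{-L}$, and we could take $\lambda=1/\theta'$.

Håstad's theorem [12] states that, for a lattice $\mathcal L$ of rank $k$ in Euclidean $k$-space and a point $w$, some nonzero dual vector $u$ satisfies
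$$\langle u\cdot w\rangle\ge\|u\|\operatorname{dist}(w,\mathcal L)/(6k^2+1).$$
Apply it to $\mathbb Z^k$ in the norm of an ellipsoid $\mathcal E$ with $\mathcal E\subseteq S\subseteq\sqrt k\,\mathcal E$, which exists by John's theorem. With $C=\sqrt k(6k^2+1)$, we get a nonzero $u\in\mathbb Z^k$ such that
$$\tfrac14 2^{-L}|u\cdot c_\tau|+4^{-L}\|u\|_1\ \le\ C\langle u\cdot w\rangle\ \le\ C\min\{\tfrac12,\ 2^{-L}|u\cdot c_\tau|\}.$$
Writing $E=2C4^L$, it follows that
$$\|u\|_1\le E,\qquad 2^{-\tau}/E\le|u\cdot c_0|\le2^{-\tau}E. \tag{3}$$

Suppose that $L$ is unavailable at $\tau_0<\dots<\tau_k$, with consecutive differences greater than $\log(kE^{k+2})$. Let $u_0,\dots,u_k$ be the corresponding vectors. By Cramer's rule, they satisfy a nontrivial integer relation with coefficients of absolute value at most $E^k$. If $i$ is the first index occurring in this relation, (3) gives
$$2^{-\tau_i}/E\le E^{k+1}\sum_{j>i}2^{-\tau_j},$$
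a contradiction. Hence the values of $\tau$ at which $L$ is unavailable lie in $k$ intervals of length $O(k(L+\log2k))$.

At each step, use the largest available power of two $L\le\tau$. Then either $2L$ is unavailable, or $\tau<2L$, and the latter happens at most once for each $L$. So each length $L$ is used $O(k^2\log2k)$ times. There are at most $1+\log\tau^*$ lengths, and $\sum_L2^{2-L}$ is bounded. This gives the bounds on $r$ and $A$. ∎

With two forms, one of which is bounded below, the size of the coefficients no longer matters.

**Proposition 2.** *Let $V,V'$ be forms, and let $N\ge1$, $\Lambda>0$ and $0\le\beta<1$. Suppose that on $R$*
$$h\ge|V|+|V'|,\qquad V'\ge-N,\qquad h+\Lambda(V-\beta V')\ge1.$$
*Then $4(N+1)h\ge1$ on $R^4$.*

**Proof.** Starting from $0/1\le\beta<1/1$, repeatedly replace one end of the interval by the mediant, keeping $p_1/q_1\le\beta<p_2/q_2$. Then $p_2q_1-p_1q_2=1$ throughout. The upper end is replaced infinitely often, since otherwise the lower ends would converge to it. Stop just before it would be replaced by a fraction with denominator greater than $2N$.

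Put $e_1=q_1\beta-p_1$ and $e_2=p_2-q_2\beta$. We have $q_2\le2N<q_1+q_2$, $0\le e_1<e_2$ and $e_2q_1+e_1q_2=1$. Thus $e_1\le1/(q_1+q_2)$. The forms $\ell_i=q_iV-p_iV'$ satisfy
$$V-\beta V'=e_2\ell_1+e_1\ell_2,\qquad \ell_1=(q_1\ell_2+V')/q_2,\qquad|\ell_2|\le2Nh.$$

On $R$ we have $\ell_1=q_1(V-\beta V')+e_1V'\ge-q_1h/\Lambda-\frac12$. The disjunction $\ell_1\le-1$ or $\ell_1\ge0$ then gives $\ell_1+2q_1h/\Lambda\ge0$ on $R^1$.

Suppose that $e_1>0$, and let $M=\lceil e_2/e_1\rceil$. Add $\Lambda(Me_1-e_2)$ times the last inequality to $h+\Lambda(e_2\ell_1+e_1\ell_2)\ge1$. As $q_1e_1\le1$, this yields
$$3h+\Lambda e_1(M\ell_1+\ell_2)\ge1\quad\text{on }R^1.$$
Apply (2) and absorb the term in $\ell_2$ into $h$. This gives $(3+2N)h+\lambda\ell_1\ge1$ on $R^2$ for some $\lambda\ge0$. If $e_1=0$, such an inequality holds from the start.

Now apply (2), substitute for $\ell_1$, and absorb $V'/q_2$. This gives $(4+2N)h+\lambda'\ell_2\ge1$ on $R^3$ with $\lambda'\ge0$. A last application of (2), together with $|\ell_2|\le2Nh$, proves the claim. ∎

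## 4 The Edge Capacity Submodel

We work with (1). Fix an integer $K\ge6$, and put $\varepsilon=1/K$ and $N=2K^4$. It suffices to prove (a) and (b) with $24\varepsilon$ in place of $\varepsilon$. As $f\ge0$ on $P$, we may assume that $v>4\varepsilon$. "Polynomial" means bounded by a fixed polynomial in $K$.

### 4.1 A Test Point

We first find a nearly optimal point that behaves almost like a vertex for $r$ consecutive rounds.

**Proposition 3.** *Let $\rho_1,\dots,\rho_k$ be affine and nonnegative on $P$. Let $0<\gamma\le1$, let $r$ be a positive integer, and put $T=rI$, where $I=\lceil2k^2(N+1)^2/(\gamma^2\varepsilon)\rceil$. Then there are $t\le T-r$, a point $\bar\zeta\in P^{t+r}$ and an affine function $h$ such that*
$$f(\bar\zeta)\le\min_{P^T}f+\varepsilon,\qquad h(\bar\zeta)\le\gamma,\qquad h\ge\sum_i\operatorname{dev}_i\ \text{ on }P^t.$$
*Here $\operatorname{dev}_i=|\rho_i-\rho_i(\bar\zeta)|$ if $\rho_i(\bar\zeta)\le N$, and $\operatorname{dev}_i=(N-\rho_i)^+$ otherwise.*

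**Proof.** Let $\chi(\rho)=((N+1-\rho)^+)^2$, $\eta=\varepsilon/(k(N+1)^2)$ and $\Psi=\eta\sum_i\chi(\rho_i)-f$. The function $\Psi$ is convex, and $-f\le\Psi\le\varepsilon-f$ on $P$. It therefore attains its maximum $M_t$ on each pointed polyhedron $P^t$.

The $M_t$ are nonincreasing and lie in $[-1,1]$, so $M_t-M_{t+r}\le2/I$ for some $t\le T-r$. Let $\bar\zeta$ maximize $\Psi$ on $P^{t+r}$. The bound on $f(\bar\zeta)$ follows from $M_{t+r}\ge-\min_{P^T}f$.

Write $\bar\rho_i=\rho_i(\bar\zeta)$ and $b_i=\chi(\rho_i)-\chi(\bar\rho_i)-\chi'(\bar\rho_i)(\rho_i-\bar\rho_i)$. Since $\chi$ is convex with $\chi''=2$ below $N+1$, we have $b_i\ge\operatorname{dev}_i^2$ when $\operatorname{dev}_i\le1$, and $b_i\ge2\operatorname{dev}_i-1$ otherwise. In both cases,
$$\operatorname{dev}_i\le\frac{\gamma}{2k}+\frac{k}{2\gamma}b_i.$$
On $P^t$ we also have $\eta\sum_ib_i\le2/I-\nabla\Psi(\bar\zeta)\cdot(\zeta-\bar\zeta)$. So we can take
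$$h(\zeta)=\frac\gamma2+\frac{k}{2\gamma\eta}\Big(\frac2I-\nabla\Psi(\bar\zeta)\cdot(\zeta-\bar\zeta)\Big).\qquad∎$$

### 4.2 Groups and Types

The *count* of an index set $S$ is $\xi(S)=\sum_{j\in S}\xi_j$. If $S\subseteq B$, its *cocount* is $|S|-\xi(S)$. Conditions on cocounts are omitted for the unbounded variable.

Call $j\notin G$ *cheap* if $\pi_j\le K^{-4}$. By Dirichlet's theorem, a cheap $j$ has $a_j=\nu+e_j$, where the *anchor* $\nu\in[0,1]$ is a reduced fraction with some denominator $n_\nu\le K^2$, and $|e_j|\le\varepsilon^2/n_\nu$. Put $e_j=0$ for the other indices.

We partition the indices into $O(K^4)$ *groups*:

- Cheap indices in $B$ with the same anchor and the same sign of $e_j$ form a group, with zero counted as positive.
- The remaining indices in $B$ form a group.
- The set $G$ is a group, and so is the unbounded variable.

For a cheap group $g$, with anchor $\nu_g$ of denominator $n_g$, we have $|e_j|+\pi_j\le2\varepsilon^2/n_g$.

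**Proposition 4.** *Let $\xi$ be a real vector on a cheap group $g$, within its bounds, with count and cocount at least $K^2+2$. It can be replaced by an integer vector within the bounds whose count has any prescribed residue modulo $n_g$, in such a way that $e\cdot\xi$ does not increase and $(\pi-e)\cdot\xi$ increases by at most $6\varepsilon^2$.*

**Proof.** Among the vectors with the same values of $\xi(g)$, $e\cdot\xi$ and $\pi\cdot\xi$, choose a vertex. It has at most three fractional entries. Round them down if $e\ge0$ on $g$, and up otherwise. Then make at most $n_g-1$ unit changes in the same direction to reach the residue. The hypothesis leaves room for these changes. The total movement is at most $3n_g$, and each unit costs at most $2\varepsilon^2/n_g$. ∎

Let $N'=2+N\cdot(\text{number of groups})$. Put $p_j=\pi_j-a_j\in[-1,1]$, so that $f=y+p\cdot\xi$. Divide each group into polynomially many *cells*, on each of which $p_j$ varies by at most $\varepsilon/N'$. The cells are divided into *types*:

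- In a cell contained in $B$, the $N'$ indices with smallest $a_j$ and the $N'$ with largest $a_j$ each form a singleton *unit type*. The remaining indices, if any, form one *bulk type*.
- Each cell of $G$ is a unit type.
- The unbounded variable is a bulk type.

We apply Proposition 3 to the following list. It contains $s$. For every group or type $S$, and each weight vector $w\in\{\mathbf 1,a,\pi,|e|\}$, it contains $\sum_Sw_j\xi_j$ and, when $S\subseteq B$, also $\sum_Sw_j(1-\xi_j)$. The length $k$ of this list is polynomial.

For part (a) we take $r=5$. For part (b) we take $r=O(k^3\log\log m)$ as in Proposition 1. The number $1/\gamma$ will be a sufficiently large polynomial, so $T$ has the size claimed in the theorem. Let $t$, $h$ and $\bar\zeta=(\bar\xi,\bar y)$ be given by Proposition 3. Note that $f(\bar\zeta)\le2$.

A group is *low* if its count at $\bar\zeta$ is at most $N$. It is *high* if it is not low, lies in $B$, and has cocount at most $N$. Otherwise it is *free*. Since $\pi\cdot\bar\xi\le2$, every group that is not cheap is low.

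**Proposition 5.** *Every free group has $\sum_g|e_j|\bar\xi_j\le3K$. The least common multiple $n$ of the denominators of the free groups is at most $K$. In particular, there are at most $3K$ free groups.*

**Proof.** Suppose that the first bound fails for $g$. The $e_j$ have a common sign on $g$, so there is $\theta\in[0,\varepsilon]$ for which $\theta\sum_g|e_j|\bar\xi_j\in[2,3]$ and $i=a_{j_0}+\theta\sum_ge_j\bar\xi_j$ is an integer. On $g$, the vector $\theta\bar\xi$ has count at least $2K^2$, and its cocount is no smaller.

Round it by Proposition 4 with residue 0. Set $\xi_{j_0}=1$, the other variables to zero, and $y=i+\nu_g\xi(g)$. This is a feasible integer point with $f\le\theta\,\pi\cdot\bar\xi+6\varepsilon^2\le3\varepsilon$, contradicting $v>4\varepsilon$.

If $n>K$, then some set of at most $K$ free groups already has least common multiple greater than $K$. Their anchors generate a subgroup of $\mathbb R/\mathbb Z$ of order greater than $K$. Choose integers $0\le i_g<n_g$ such that $a_{j_0}+\sum i_g\nu_g$ lies between $\varepsilon$ and $2\varepsilon$ below an integer $y$. Take $j_0$ and $i_g$ units from each of these groups. On the units taken, both $\sum|e_j|$ and $\sum\pi_j$ are at most $\varepsilon$. So the point is feasible and has $f\le4\varepsilon$, again a contradiction.

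Finally, the free groups have at most $n+1$ anchors, so there are at most $2(n+1)+1\le3K$ of them. ∎

If there are no free groups, we take $n=1$.

### 4.3 An Aggregated Capacity Constraint

Put $(\xi_j',a_j',p_j')=(\xi_j,a_j,p_j)$ in low groups, and $(\xi_j',a_j',p_j')=(1-\xi_j,-a_j,-p_j)$ in high groups. From now on, $c$ ranges over the types in these groups. Let $D_c=\sum_{j\in c}\xi_j'$, and let $(\alpha_c,p_c)=(a_j',p_j')$ for an index $j\in c$ with least $a'_j$. As high groups are cheap,
$$p_c+\alpha_c\ge-K^{-4}. \tag{4}$$

Let $\xi^\circ$ be the vector of variables in free groups, and define
$$W=n\Big(y-\sum_{g\text{ free}}\nu_g\xi(g)\Big),\qquad F=(W,(D_c)).$$
The entries of $F$ are forms. For suitable constants $b$ and $b'$,
$$s=W/n-a'\cdot\xi'-e\cdot\xi^\circ-b,\qquad f=W/n+p'\cdot\xi'+(\pi-e)\cdot\xi^\circ+b'. \tag{5}$$

By (5) and Proposition 5, $W/n$ is a constant plus a signed sum of listed functions, each of value at most $N$ at $\bar\zeta$. Each $D_c$ is also such a listed function. Hence $\|F-F(\bar\zeta)\|_1\le2Kh$ on $P^t$.

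Since $\bar\zeta\in P^{t+1}$, it is a convex combination of points of $P^t$ with $F_i\le\lfloor F_i(\bar\zeta)\rfloor$ or $F_i\ge\lfloor F_i(\bar\zeta)\rfloor+1$. At all these points $2Kh\ge\langle F_i(\bar\zeta)\rangle$, and so $\langle F_i(\bar\zeta)\rangle\le2K\gamma$.

Let $F^0=(W^0,D^0)$ be a nearest integer vector to $F(\bar\zeta)$. Put $U=F-F^0=(U_0,(U_c))$ and $\hat h=2Kh+2Kk\gamma$. Let $\psi(\xi^\circ)$ be the maximum of the following affine functions:

- $0$ and $K(\pi-e)\cdot(\xi^\circ-\bar\xi^\circ)$;
- $N$ minus the count, and $N$ minus the cocount, of each free group.

Then $\psi(\bar\xi^\circ)=0$, and Proposition 3 gives
$$\hat h\ge\|U\|_1\ \text{ and }\ \hat h\ge\psi\ \text{ on }P^t,\qquad\hat h(\bar\zeta)\le2K(k+1)\gamma. \tag{6}$$

Each argument below ends with an inequality
$$C\hat h\ge1\quad\text{on }P^{t+r}, \tag{7}$$
where $C$ is polynomial and does not depend on $\gamma$. We fix $\gamma$ so that $\hat h(\bar\zeta)\le\varepsilon$ and $C\hat h(\bar\zeta)<1$ for all these values of $C$. Thus (7) is a contradiction.

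As $\|U(\bar\zeta)\|_1<1$, the vector $D^0$ is nonnegative, is at most 1 on unit types, sums to 1 over the types of $G$, and has total at most $N'-2$.

For a vector $u=(u_0,(u_c))$, define
$$H(u)=u_0/n-\sum\alpha_cu_c,\qquad\Phi(u)=u_0/n+\sum p_cu_c.$$
These model the changes in $s$ and in $f$. A *move* is an integer vector $u$ that vanishes on unit types and satisfies $D_c^0+u_c\ge0$ for all $c$ and $\sum_cu_c\le2$. Finally, put
$$\Gamma=v-f(\bar\zeta)-22\varepsilon.$$

**Proposition 6.** *If $\Gamma>0$, there is $\delta\ge1/m$ such that*

*(i) $\hat h+H(U)/\delta\ge1$ on $P^t$;*

*(ii) every move $u$ with $H(u)\ge\delta$ has $\Phi(u)\ge\Gamma$.*

**Proof.** Let $\sigma(\xi^\circ)=e\cdot\xi^\circ+b-H(F^0)$. We first show that, for a move $u$ and a real vector $\xi^\circ$ within its bounds,
$$\psi(\xi^\circ)\le1\ \text{ and }\ H(u)>\sigma(\xi^\circ)-1/m\quad\Longrightarrow\quad\Phi(u)\ge\Gamma. \tag{8}$$

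We construct an integer point from $(W,D)=F^0+u$. Give the singleton types and a low unbounded variable their values $D_c$. In the chosen cell of $G$, select an index of least weight. For a bulk type $c\subseteq B$, set $\xi_j'=1$ on $D_c$ unused indices among the $N'$ indices of its cell with least $a_j'$. There are enough of them because $\sum D_c\le N'$. Set the remaining $\xi_j'$ to zero. Then
$$a'\cdot\xi'\le\sum\alpha_cD_c,\qquad p'\cdot\xi'\le\sum p_cD_c+\varepsilon.$$

The anchors of the free groups generate $\frac1n\mathbb Z$ modulo 1. We can therefore round $\xi^\circ$ by Proposition 4, with residues chosen so that $y=W/n+\sum\nu_g\xi(g)$ is an integer. By (5), the resulting integer point has $s>-1/m$. Since $ms$ is an integer, the point is feasible.

Its value exceeds $f(\bar\zeta)+\Phi(u)$ by at most $22\varepsilon$. Rounding the free groups contributes $18\varepsilon$. Each of the following contributes $\varepsilon$: the bound $\psi\le1$, the difference between $F^0$ and $F(\bar\zeta)$, the variation of $p$ within cells at the new point, and the same variation at $\bar\zeta$. As the value is at least $v$, (8) follows.

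Let $\delta_0$ be the minimum of $\sigma$ over the vectors within the bounds that have $\psi\le1$. This linear program is feasible, and (8) with $u=0$ gives $\delta_0\ge1/m$. By duality there is $\mu\ge0$ with $\sigma\ge\delta_0+\mu(1-\psi)$ for all vectors within the bounds. Put $\delta=\delta_0+\mu$, so that $\sigma\ge\delta(1-\psi)$.

On $P$, the inequalities $s\ge0$ and $a'\cdot\xi'\ge\sum\alpha_cD_c$ give $H(U)\ge\sigma$. With (6), this proves (i). Applying (8) to a minimizer proves (ii). ∎

### 4.4 The Upper Bounds

**Proof of (b).** Suppose that $\Gamma>0$. The coefficients of $U$ in Proposition 6(i) have absolute value at most $m$. Proposition 1 then gives the contradiction (7). Hence $\Gamma\le0$, and $\min_{P^T}f\ge v-23\varepsilon$. ∎

**Proof of (a).** It suffices to rule out $\Gamma>\frac14+\varepsilon$, so suppose that this holds. If $\delta\ge\varepsilon$, Proposition 6(i) gives (7) with $C=K+1$. We may thus assume that $\delta<\varepsilon$.

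Let $A$ be the set of bulk types with $D_c^0\ge1$. Put $\beta_c=n\alpha_c$ and $\delta'=n\delta$, and write $\beta\approx\beta'$ if $\langle\beta-\beta'\rangle<\delta'$.

*Claim 1. For distinct $c,c'\in A$, one of $\beta_c$, $\beta_{c'}$, $\beta_c+\beta_{c'}$ and $\beta_c-\beta_{c'}$ is $\approx0$.*

Otherwise the points $0,\beta_c,\beta_{c'},\beta_c+\beta_{c'}$ cut the circle $\mathbb R/\mathbb Z$ into four arcs of length at least $\delta'$. Taking the difference of its endpoints, each length can be written as $nH(u)=u_0-\beta_cu_c-\beta_{c'}u_{c'}$ for a move with $u_c,u_{c'}\in\{0,\pm1\}$. These four moves sum to $(1,0)$, and $\Phi(1,0)=1/n\le1$. One of them has $\Phi\le1/4$, contrary to Proposition 6(ii).

*Claim 2. If $c,c'\in A$ are distinct and $\beta_c+\beta_{c'}\approx0$, then $\langle6\beta_c\rangle<18\delta'$.*

Let $w$ have $w_c=w_{c'}=1$, let $w_0$ be an integer nearest to $\beta_c+\beta_{c'}$, and let its other entries be zero. Then $|H(w)|<\delta$, and (4) gives $\Phi(w)\ge-\delta-2K^{-4}\ge-2\varepsilon$.

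If the claim fails, then $\langle j\beta_c\rangle\ge3\delta'$ for $j=1,2,3$. The arcs between $0,\beta_c,2\beta_c,3\beta_c$ give four integer vectors $u^i$, supported on the coordinates $0$ and $c$, with $H(u^i)\ge3\delta$ and sum $(1,0)$. Their entries $j_i=u_c^i$ are the successive differences in a cyclic ordering of $0,1,2,3$. So $|j_i|\le3$ and $\sum_ij_i^-\in\{3,4\}$, where $j^-=\max\{-j,0\}$.

The vector $u^i+(j_i^--1)w$ has entries $j_i^+-1$ and $j_i^--1$ at $c$ and $c'$. It is therefore a move, and it has $H\ge\delta$. The four values of $\Phi$ sum to
$$1/n+\Big(\sum_ij_i^--4\Big)\Phi(w)\le1+2\varepsilon.$$
This again contradicts Proposition 6(ii), and Claim 2 follows.

Choose $\beta\in[0,1)$ congruent to some $\beta_c\not\approx0$ with $c\in A$, or put $\beta=0$ if there is none. By Claim 1, every $\beta_c$ with $c\in A$ is $\approx0$, $\approx\beta$ or $\approx-\beta$. With Claim 2, this leaves two cases:

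1. Every $\beta_c$ with $c\in A$ is $\approx0$ or $\approx\beta$.
2. Every $c\in A$ has $\langle6\beta_c\rangle<24\delta'$.

For $c\notin A$, the form $D_c$ has $D_c^0$ as a lower or an upper bound on $P$. Hence $\ell=\sum_{c\notin A}|U_c|$ agrees on $P$ with a nonnegative form. On the face $R=P^t\cap\{\ell=0\}$ we have
$$nH(U)=U_0-\sum_{c\in A}\beta_cU_c.$$

In case 1, this equals $V-\beta V'$ up to an error of at most $\delta'\hat h$, where $V$ is a form and $V'$ is a sum of some of the $U_c$. In case 2, it equals $V/6$ up to an error of at most $4\delta'\hat h$, where $V$ is a form, and we put $V'=0$. Since $|\beta_c|\le K$, in both cases Proposition 6(i) gives, on $R$ and for some $\Lambda>0$,
$$5\hat h+\Lambda(V-\beta V')\ge1,\qquad|V|+|V'|\le6K\hat h,\qquad V'\ge-N'.$$

By Proposition 2, $24K(N'+1)\hat h\ge1$ on $R^4=P^{t+4}\cap\{\ell=0\}$. The same inequality holds on $P^{t+4}\cap\{\ell\ge1\}$, because $\hat h\ge\ell$. So it holds on $P^{t+5}$, which is the contradiction (7). ∎

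## 5 The Lower Bound

### 5.1 The Instances

Let $\varepsilon=1/K$ with $K\ge6$. We prove (c) with $3\varepsilon$ in place of $\varepsilon$. All points in this section have $x=0$ and $z=0$, so the argument applies to both edge sets.

The number $\alpha^*=\frac12+\varepsilon/\sqrt2$ is a quadratic irrational. By Liouville's theorem, there is $c_0\in(0,1]$ with $\langle n\alpha^*\rangle\ge2c_0/|n|$ for all integers $n\ne0$. Put $d=\lfloor m\alpha^*\rfloor$ and $\alpha=d/m$. For large $m$ we have $\frac12\le\alpha\le\frac12+\varepsilon$, and
$$\langle n\alpha\rangle\ge c_0/|n|\qquad\text{whenever }1\le n^2\le c_0m. \tag{9}$$

Let $T=\lfloor\frac13\log\log m\rfloor$ and $M=KT$, and define
$$g_t=\frac{2^{-t}}{3M},\qquad\rho_T=\frac{c_0g_T}{64},\quad\rho_t=\rho_{t+1}^4,\qquad N_0=2m,\quad N_{t+1}=12mN_t^2.$$
For fixed $\varepsilon$, $\log(M/\rho_0)=O(T4^T)$, whereas $\log m\ge8^T$. Hence $\rho_0\ge M/m$ for large $m$.

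The demands form three sets, each with at least $N_T$ members. Those in $Q_1$ and $Q_2$ have size $d$, and those in $Q_3$ have size 1. We choose $|Q_2|\equiv0$ and $|Q_3|\equiv M$ modulo $m$. Put $\xi_q=\omega_q$ on $Q_1$ and $\xi_q=1-\omega_q$ on $Q_2\cup Q_3$, and let
$$u=\xi(Q_1)-1,\qquad w=\xi(Q_2)-1,\qquad k=\xi(Q_3),$$
$$y'=y-\alpha|Q_2|-(|Q_3|-M)/m,\qquad H=y'-\alpha(u-w).$$
Then $y'$ is a form, and the capacity constraint reads $H\ge(M-k)/m$.

**Proposition 7.** *Every feasible integer point with $x=0$ satisfies*
$$f:=H+\varepsilon\,\xi(Q_1)+\tfrac14\xi(Q_2)+k/M\ \ge\ \tfrac12.$$

**Proof.** If $k\ge M$, then $f\ge(M-k)/m+k/M\ge1$. Otherwise $H>0$, and we put $j=u-w$. If $j\le-2$, then $\xi(Q_2)\ge2$. If $j=-1$, then $H\equiv\alpha$ modulo 1, so $H\ge\frac12$. If $j\ge0$, then $f\ge H+(\alpha-\frac12)j=y'-j/2$, which is a positive multiple of $\frac12$. ∎

### 5.2 Points That Survive

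A *profile* is a pair $p=(r,k)$ with $r=(u,w,H)$. Let $A=(A_1,A_2,A_3)$ be a triple of sets $A_i\subseteq Q_i$. The point $p_A$ is obtained by spreading the counts $u+1$, $w+1$ and $k$ uniformly over $A_1$, $A_2$ and $A_3$, setting $\xi=0$ elsewhere, and taking $y$ from $H$. The map $p\mapsto p_A$ is affine. Define
$$S_t=\{(r,k):\ H\ge\rho_t,\ \ \|r\|_\infty\le g_t,\ \ t\le k\le M-t\}.$$

Call $r$ *integral* if $u,w\in\{-1,\dots,m\}$, $H\ge0$ and $y'\in\mathbb Z$. If $r$ is integral and all $|A_i|\ge2m$, then $(r,M)_A\in\operatorname{conv}(Z)$, since it is an average of feasible integer points with the same counts.

**Proposition 8.** *Let $0\le t\le T$. If $p\in S_t$ and all $|A_i|=N_t$, then $p_A\in P^t$.*

**Proof.** The case $t=0$ follows from $\rho_0\ge M/m$. Assume the statement for $t$. Take $p\in S_{t+1}$, sets $A_i$ of size $N_{t+1}$, and a form $\ell$. It suffices to write $p_A$ as a convex combination of points of $P^t$ at which $\ell$ is an integer. Put $\rho=\rho_{t+1}$.

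*Reduction to profiles.* Among any $N_t^2$ integers, there are $N_t$ that are congruent modulo $N_t$. So each $A_i$ can be divided into $12mN_t$ blocks of size $N_t$ such that, on all but at most $N_t$ blocks, the mean coefficient of $\ell$ is an integer. Match the blocks into triples $A'$, and call a triple *good* if all three means are integers. The fraction $\eta$ of bad triples is at most $1/(4m)$.

Let $p^+$ be $p$ with $H$ raised by 1, and let $p^-$ be $p$ with $H$ lowered by $\eta/(1-\eta)\le\rho/2$. Then $p_A$ is the average, over all triples, of $p^-_{A'}$ for the good ones and $p^+_{A'}$ for the bad ones.

Each $p^+_{A'}$ lies in $\operatorname{conv}(Z)$. Indeed, $p_{A'}\in P$, its $\omega$ is an average of 0-1 vectors, and rounding up the load of each vector adds less than one batch.

For a good triple, $\ell$ induces a form in $(u,w,y',k)$. By the induction hypothesis, it remains to write $p^-=(r,k)$ as a convex combination of profiles $(r_i,M)$ with $r_i$ integral, and of profiles in $S_t$ at which this form is an integer. Here $H\ge\rho/2$ and $\|r\|_\infty\le g_{t+1}$.

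*Two simple cases.* If the form involves $k$, changing $k$ by at most 1 in either direction makes it an integer and stays within $S_t$.

Otherwise, up to sign and an integer constant, the form is
$$\lambda(r)=nH+b_1u+b_2w,$$
where $\lambda(r)\ge0$, $n\in\mathbb Z$ and $b_1\equiv n\alpha$ modulo 1. If $\lambda(r)\ge1$, scale $r$ by $\lfloor\lambda(r)\rfloor/\lambda(r)$ and by $\lceil\lambda(r)\rceil/\lambda(r)$, keeping $k$. Both factors lie in $[\frac12,2]$, so both profiles lie in $S_t$.

*The case $0\le\lambda(r)<1$.* Let $b=\max\{|b_1|,|b_2|\}$. Then $|n|\le2(1+b)/\rho$. We claim that
$$|n|\le16b/(c_0\rho^2). \tag{10}$$
This is clear if $b\ge1$ or $n=0$. Otherwise $n^2\le16/\rho^2\le c_0/\rho^4\le c_0m$. Then (9) gives $b\ge c_0/|n|$, and so $|n|\le n^2b/c_0$, which proves (10).

By (10), there is a vector $r'$ with last entry $\rho^4$ such that
$$\lambda(r')=0,\qquad\|r'\|_\infty\le16\rho^2/c_0\le\rho/4.$$
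Write $r-r'=(\tilde u,\tilde w,\tilde H)$. This vector has $\tilde H\ge\rho/4\ge1/m$ and norm at most $g_t$.

Suppose that $\tilde u>\tilde w$. Let $j=\lceil(\tilde u-\tilde w)/\tilde H\rceil\le m$, and choose $H_j\in[0,1)$ so that $(j,0,H_j)$ is integral. With $\theta_1=(\tilde u-\tilde w)/j\le\tilde H$, we have
$$r-r'=\theta_1(j,0,H_j)+\tilde w\,(1,1,0)+(\tilde H-\theta_1H_j)(0,0,1).$$
The case $\tilde u<\tilde w$ is symmetric, and for $\tilde u=\tilde w$ we take $\theta_1=0$. The vectors $\pm(1,1,0)$ and $(0,0,1)$ are integral. Thus $r-r'=\sum\theta_ir_i$, with each $r_i$ integral, $\theta_i\ge0$ and $\theta:=\sum\theta_i\le3g_t\le1/M$. Consequently
$$(r,k)=(1-\theta)\Big(\frac{r'}{1-\theta},\ \frac{k-\theta M}{1-\theta}\Big)+\sum_i\theta_i(r_i,M).$$
The vector $r'/(1-\theta)$ has $\lambda=0$, last entry at least $\rho^4=\rho_t$, and norm at most $\rho/2\le g_t$. Also $(k-\theta M)/(1-\theta)\in[k-1,k]$. So the first profile lies in $S_t$, as required. ∎

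**Proof of (c).** The profile with $u=w=0$, $H=\rho_T$ and $k=T$ lies in $S_T$. By Proposition 8, $P^T$ contains a point with $x=0$ and
$$f=\rho_T+\varepsilon+\tfrac14+T/M\le\tfrac14+3\varepsilon.$$
The coefficient of $y$ in $f$ is 1, and Proposition 7 gives $f\ge\frac12$ on the face $x=0$ of $\operatorname{conv}(Z)$. Hence $\Delta_t\ge\Delta_T\ge\frac14-3\varepsilon$ for all $t\le T$. ∎

## 6 Conclusion

Repeating the rounding step behind the inequalities of [5] approximates every valid inequality of the edge sets, at a rate independent of the number of demands. In the worst case, a bounded number of rounds approaches an error of one quarter of a batch, and going below this takes $\Theta(\log\log m)$ rounds.

The upper bounds carry over to the network model of [5], where each $y_e$ occurs only in its own edge set. If a batch on edge $e$ costs $f_e$, then $t$ rounds of edge cuts give a lower bound within $\sum_ef_e\Delta_t(e)$ of the bound obtained from the convex hulls of all edge sets.

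These results concern full rounds of cuts and do not provide a separation algorithm. The polynomial $\Pi$ has large degree, and the instances of Section 5 need large $m$ and very many demands. The correct dependence on $\varepsilon$ remains open.
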